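# Incentive-Aware PAC Learning with an Unknown Reporting Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

We study PAC learning from strategic agents when the learner does not know which manipulations are possible. Zhang & Conitzer (2021) showed that a *known* transitive reporting structure of intrinsic VC dimension $d$ makes a hypothesis class unnecessary: the best of all classifiers can be learned from $\Theta(d/\varepsilon^2)$ samples. We show that knowledge of the structure is unnecessary too. A learner that sees only reports and labels, and can only test features for equality, gets within $\varepsilon$ of the best classifier after $\widetilde O(d/\varepsilon^2)$ interactions, in polynomial time and under arbitrary label noise. This is optimal up to logarithmic factors for every transitive structure. The learner posts acceptance probabilities during training, and we prove that deterministic classifiers can require $\Omega(d^2/\varepsilon^2)$ interactions. Without transitivity, the best classifier is out of reach, but one can still compete with the best incentive-compatible classifier if the structure has bounded independence number.

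## 1. Introduction

A lender decides on loans by reading dossiers. An applicant can improve her chances by leaving out a document, moving money between accounts, or describing her employment in different terms. The lender does not know which dossiers can be turned into which others, and has no model relating dossiers to repayment. It can only publish a rule, receive whatever applicants choose to submit, and later learn which applicants were creditworthy. Can it find a nearly optimal rule?

If applicants were always honest, the task would be hopeless. Dossiers may never repeat, and the lender has no way to relate a new one to an old one. Strategic applicants behave differently. When the lender publishes a list of acceptable dossiers, everyone who can imitate one of them will do so. A finite list then classifies the whole population, and the applicants carry out the generalization themselves. The difficulty is that the lender cannot see whom an entry admits, and a single bad entry may admit everyone.

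Zhang & Conitzer (2021) model the possible manipulations by a binary relation, the *reporting structure*. They prove that a transitive structure regularizes learning so strongly that no hypothesis class is needed. Their learner, however, must be given the structure, so one form of prior knowledge replaces another. In this paper, we show that both can be dropped at almost no statistical cost.

**Our results.** Our main result (Theorem 2) is a learner that, for any unknown transitive structure of intrinsic VC dimension at most $d$ and any distribution, achieves expected excess loss $\varepsilon$ after

$$O\left(\frac{d}{\varepsilon^2}\log^5\frac{2d}{\varepsilon}\right)$$

interactions. The benchmark is the best of *all* classifiers. A learner that knows the structure and sees unmodified data already needs $\Omega(d/\varepsilon^2)$ samples. Our bound does not involve the number of features or the number of reports available to an agent.

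We then examine the two main assumptions. If only deterministic classifiers may be posted during training, and agents break ties adversarially, the dependence on $d$ is at least quadratic (Theorem 3). Any violation of transitivity can be used to hide the optimal classifier (Proposition 4). Nevertheless, a very simple learner competes with the best incentive-compatible classifier without transitivity, using a number of interactions linear in the independence number of the structure (Theorem 4).

**Related work.** Much of the theory of strategic classification assumes that the possible manipulations are known (Hardt et al., 2016; Zhang & Conitzer, 2021; Sundaram et al., 2021; Ahmadi et al., 2023; Hutton et al., 2026). The same is true of mechanism design with partial verification and of evidence games (Green & Laffont, 1986; Glazer & Rubinstein, 2006; Hart et al., 2017).

The closest work concerns unknown manipulations. Lechner et al. (2023) assume a class of candidate structures and use a loss that also penalizes manipulation. Cohen et al. (2024) assume a hypothesis class and a finite class of structures of out-degree at most $k$, and their agnostic guarantee loses a factor of $k$ in the loss. Shao et al. (2023) study finite hypothesis classes $\mathcal H$ in the realizable case. They give positive results for balls in a known metric, and an $\widetilde\Omega(|\mathcal H|/\varepsilon)$ lower bound for general manipulations. We use their reports-only feedback, together with the fractional classifiers of Ahmadi et al. (2023). To our knowledge, no earlier result achieves vanishing agnostic excess loss with neither a hypothesis class nor a known geometry or restricted class of candidate structures.

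Several of our tools come from elsewhere. The weight update is the Prod rule (Cesa-Bianchi et al., 2007), in the style of Winnow (Littlestone, 1988), applied at several scales as in online chaining (Gaillard & Gerchinovitz, 2015). Dong et al. (2018) also exploit convexity of the loss of best-responding agents. Enforcing quotas on reports to make them nearly truthful is an idea of Jackson & Sonnenschein (2007). Trees crossed few times by each set in a family go back to Chazelle & Welzl (1989), whose construction needs to know the family. Theorem 4 uses the Ranking algorithm of Karp et al. (1990).

## 2. Preliminaries

We first recall the model with a known reporting structure, and then describe what our learner can observe.

### 2.1. Background on Incentive-Aware PAC Learning

An agent is a pair $(x,y)$ drawn from a distribution $\mathcal D$ over $\mathcal X\times\{0,1\}$. We take the feature space $\mathcal X$ to be finite but arbitrarily large.[^1] The reporting structure is a reflexive relation $\to$, where $x\to x'$ means that an agent with feature $x$ can report $x'$. All agents want to be accepted. A classifier $f:\mathcal X\to\{0,1\}$ therefore acts as $\widehat f(x)=\max_{x':x\to x'}f(x')$, and we write

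$$\widehat\ell_{\mathcal D}(f)=\Pr[\widehat f(x)\ne y],\qquad \mathrm{opt}=\min_{f:\mathcal X\to\{0,1\}}\widehat\ell_{\mathcal D}(f).$$

A set $U\subseteq\mathcal X$ is *closed* if $x\to x'$ and $x'\in U$ imply $x\in U$. The indicators of closed sets are the *incentive-compatible* classifiers. If $\to$ is transitive, every $\widehat f$ is incentive compatible, so some closed set attains $\mathrm{opt}$.

**Definition 1** (Intrinsic VC Dimension)**.** The dimension $d_{\mathrm{VC}}(\mathcal X,\to)$ is the largest size of a set of features with no directed path from any member to another.

**Theorem 1** (Zhang & Conitzer, 2021, Proposition 2 and Theorem 5)**.** *Let $\to$ be transitive and let $d=d_{\mathrm{VC}}(\mathcal X,\to)$. The closed sets have VC dimension $d$. For a learner that knows $\to$ and receives unmodified samples, the worst-case sample complexity of achieving loss $\mathrm{opt}+\varepsilon$ with probability $1-\delta$ is $\Theta((d+\log(1/\delta))/\varepsilon^2)$.*

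We use two standard facts about transitive structures of dimension at most $d$. First, $\mathcal X$ can be partitioned into at most $d$ *chains*, which are sets in which, of any two features, one can report the other (Dilworth, 1950). Second, for $m$ iid examples $(x_i,y_i)$, let $\Delta$ be the largest value, over closed $U$, of the two quantities

$$\frac1m\sum_i \mathbb I[x_i\in U]-\Pr[x\in U],\qquad \frac1m\sum_i y_i\,\mathbb I[x_i\in U]-\Pr[x\in U,\ y=1].$$

The expected uniform deviation over a class of VC dimension at most $d$ is $O(\sqrt{d/m})$ (Vershynin, 2018, Theorem 8.3.23). So for a universal constant $c_0$,

$$\mathbb E\Delta\le c_0\sqrt{d/m}.\tag{1}$$

[^1]: The upper bounds extend to measurable structures, against measurable closed sets. Apply them to the empirical distribution of $N$ iid agents and let $N\to\infty$. Our learners' behavior depends only on the sampled agents and the relations among them.

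### 2.2. Learning with an Unknown Reporting Structure

**Definition 2** (Blind Learner)**.** A *blind learner* is not given $\to$ or $\mathcal D$. In each round it posts acceptance probabilities $f:\mathcal X\to[0,1]$. A fresh agent $(x,y)\sim\mathcal D$ reports some $x'\in\operatorname{argmax}_{x'':x\to x''}f(x'')$, and the learner observes $(x',y)$. Ties are broken arbitrarily, except that agents are truthful when $f$ is constant. At the end, the learner outputs a deterministic classifier.

Posting a constant gives an unmodified example. This corresponds to the assumption of Zhang & Conitzer that training points with nothing to gain do not manipulate. In other rounds the agent's true feature stays hidden. As usual in PAC learning, we count rounds, and not the losses incurred during training.

Our learners mostly post *lists*. A list is a finite sequence of entries, each carrying a feature, with repetitions allowed. To post it, give probability $1/(i+1)$ to a feature that first occurs in position $i$, and $0$ to unlisted features. The agent then *selects* the first entry whose feature it can report, if there is one. The learner can read this selection off the report.

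## 3. Blind Learning with Transitive Reporting

Throughout this section, $\to$ is transitive and the learner is given an integer $d\ge d_{\mathrm{VC}}(\mathcal X,\to)$. We first rule out the obvious approach, then state the main theorem and describe the learner.

### 3.1. How Learning the Structure Fails

One might try to recover $\to$ and then apply Theorem 1. Take features $p_1,\dots,p_k,n_1,\dots,n_k$, and decide each relation $n_i\to p_j$ by an independent fair coin. The result is transitive, has dimension at most $2k$, and carries $k^2$ bits of entropy. A round has only $4k$ possible outcomes, so recovery takes $\Omega(k^2/\log k)$ rounds. A learner whose cost is nearly linear in $d$ must succeed while most of the structure is still unknown.

### 3.2. The Sample Complexity of Blind Learning

**Theorem 2** (Sample Complexity of Blind Learning)**.** *For every $d\ge1$ and $\varepsilon\in(0,1/2]$, there is a blind learner that uses $O(d\log^5(2d/\varepsilon)/\varepsilon^2)$ rounds and has the following guarantee. For every transitive $\to$ with $d_{\mathrm{VC}}(\mathcal X,\to)\le d$, every $\mathcal D$, and every way of breaking ties, its output $f$ satisfies*

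$$\mathbb E\,\widehat\ell_{\mathcal D}(f)\le\mathrm{opt}+\varepsilon .$$

*It runs in time $\mathrm{poly}(d,1/\varepsilon)$ and only stores, posts and tests equality of features. For $\delta\in(0,1/2]$, loss at most $\mathrm{opt}+\varepsilon$ can be achieved with probability $1-\delta$ in $O\big((d\log^5(2d/\varepsilon)+\log(1/\delta))\log(1/\delta)/\varepsilon^2\big)$ rounds.*

The learner of Theorem 1 can simulate any blind learner. Hence the bound is optimal up to logarithmic factors for each individual transitive structure. The proofs for this section are in Appendix A.

The learner arranges sampled features in a tree whose levels grow geometrically. The aim is that, for any fixed closed set, few nodes lie on the other side of the set from their parents. Such a tree lets the learner adjust the scores of whole subtrees at once, which makes training fast. Fast training produces a list under which agents spread evenly over the deepest level. Finally, this list tells us how to attach the next level, with half the previous error.

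The last step is where incentives matter. An agent outside a closed set $U$ cannot report a feature inside it. So if the reports land in $U$ almost as often as the true features do, then almost no agent crosses the boundary of $U$ in either direction.

### 3.3. Training on a Tree

Consider a rooted tree in which every node $v$ other than the root carries an example $(x_v,y_v)$. Let $Z$ be its deepest level, let $m=|Z|$, and suppose the tree has at most $2m$ nodes. Let $Z_v$ be the set of descendants of $v$ in $Z$, counting a node as its own descendant, and put $p_v=|Z_v|/m$. Nodes with $p_v=0$ are ignored during training.

**Definition 3** (Price of a Set)**.** The *price* of $A\subseteq Z$ is

$$\|A\|=\min\Big\{\sum_v|\gamma_v|\sqrt{p_v}\ :\ \mathbf 1_A=\sum_v\gamma_v\mathbf 1_{Z_v},\ \gamma_v\in\mathbb R\Big\}.$$

**Algorithm 1 (Train).** The input is a tree, a mode (*balancing* or *classification*), and positive integers $K,T,\Lambda$ with $\Lambda\ge\ln(4m(T+1))$ and $T\ge4\Lambda m$.

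1. For each node $v$, set $\eta_v=\sqrt{\Lambda/(Tp_v)}$ and $a_v=b_v=\eta_v/(4m)$.
2. For $t=1,\dots,T$:
   - For $z\in Z$, let $h_t(z)=\sum_{v:z\in Z_v}(a_v-b_v)$. Let $g_t(z)$ be $h_t(z)$ clipped to $[0,1]$.
   - Post the list $\sigma_t$ that sorts $Z$ by decreasing *grade* $\lfloor Kg_t(z)\rfloor$, with ties in a fresh uniformly random order.
   - Let $r_t\in\{0,1\}^Z$ indicate the selected node, with $r_t=0$ if there is none. Let $s_t\in\{0,1\}^Z$ indicate an independent uniformly random node of $Z$.
   - In classification mode only, reset $r_t$ to $0$ if the agent has label $1$, and reset $s_t$ to $0$ if the random node has label $0$.
   - Put $u_t(z)=s_t(z)\,\mathbb I[h_t(z)\le1]-r_t(z)\,\mathbb I[h_t(z)\ge0]$ and $u_{t,v}=\sum_{z\in Z_v}u_t(z)$. Multiply each $a_v$ by $1+\eta_vu_{t,v}$ and each $b_v$ by $1-\eta_vu_{t,v}$.
3. Draw $\tau\in\{1,\dots,T\}$ and $\theta\in[0,1]$ uniformly. In balancing mode, return $\sigma_\tau$. In classification mode, return the classifier that accepts exactly $\{x_z:g_\tau(z)>\theta\}$.

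Let $\Delta$ be the deviation of Section 2.1 for the examples in $Z$, and write

$$\rho(A)=\Delta+\frac1K+\frac1T+6\|A\|\sqrt{\frac\Lambda T}.$$

**Proposition 1** (Guarantees of Training)**.** *Fix the tree.*

*(i) In balancing mode, for every $A\subseteq Z$, a fresh agent selects a node of $A$ from the returned list with probability at least $|A|/m-\rho(A)$. The probability is over both the list and the agent.*

*(ii) In classification mode, for every closed $U$ and $A=\{z\in Z:x_z\in U\}$, the output $f$ satisfies*

$$\mathbb E\,\widehat\ell_{\mathcal D}(f)\le\Pr[y=1]-\frac1m\sum_{z\in A}y_z+\Pr[x\in U,\ y=0]+\rho(A).$$

To control $\Delta$ we take $m$ of order at least $d/\varepsilon^2$. In a tree with a single level, prices can be of order $\sqrt m$, which gives only $\widetilde O(d/\varepsilon^4)$ rounds. We next build a tree in which every closed set has expected price $\widetilde O(\sqrt d)$.

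### 3.4. Growing the Tree

For a list $\sigma$ with $m$ entries, let $\pi(x)$ be the position selected by feature $x$, with $\pi(x)=m+1$ if there is none. We want to attach each new node $v$ to the entry in position $\pi(x_v)$. But the agent who revealed $x_v$ has left, and we cannot evaluate $\to$ ourselves. We therefore let later agents answer on its behalf.

**Algorithm 2 (Locate).** The input is a list $\sigma$ with $m$ entries and $n$ new nodes, called *probes*. Run a binary search for each $\pi(x_v)\in\{1,\dots,m+1\}$, all in parallel, in $\lceil\log_2(m+1)\rceil$ phases. In a phase, each unfinished probe $v$ asks whether $\pi(x_v)>k_v$ for some $k_v\in\{1,\dots,m\}$. These questions are answered as follows.

1. Insert each such probe $v$ into $\sigma$ after original entry $k_v$ and before the next original entry.
2. Post the current list for $\lceil6n\ln n\rceil$ rounds. Whenever an agent selects a probe, answer "yes" for that probe and remove it.
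3. Answer "no" for the remaining probes and remove them.

**Proposition 2** (Accuracy of Locating)**.** *Let $\sigma$ sort $m$ entries by fixed grades in $\{0,\dots,K\}$, where $K\ge1$, with ties in uniformly random order. Let the probes be iid examples independent of $\sigma$. The expected number of probes for which Algorithm 2 returns a wrong position is at most $c_1dK\ln^2(2m)$, for a universal constant $c_1$.*

The number of errors does not grow with the number of probes. We can now state the whole learner. Let $c_2$ be a sufficiently large constant, let $c_3$ be sufficiently large given $c_2$, and set

$$L=\ln(2d/\varepsilon),\qquad J=\lceil\log_2(1/\varepsilon)\rceil,\qquad \Lambda=\lceil c_3L\rceil,$$

$$m_j=4^j\lceil c_2dL^2\rceil,\qquad K_j=10\cdot2^j,\qquad T_j=240^2(J+1)^2\Lambda m_j .$$

**Algorithm 3 (The Blind Learner).**

1. Collect $m_0$ unmodified examples and attach them to a root. They form level $0$.
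2. For $j=0,\dots,J-1$:
   - Run Train in balancing mode with $K_j,T_j,\Lambda$, obtaining a list $\sigma$ of the nodes of level $j$.
   - Collect $m_{j+1}$ fresh unmodified examples, which form level $j+1$.
   - Run Locate on $\sigma$ and the new nodes. The parent of each new node is the entry in its computed position, or the last entry if that position is $m_j+1$.
3. Run Train in classification mode with $K_J,T_J,\Lambda$, and output the result.

**Proposition 3** (Closed Sets Are Cheap)**.** *Fix a closed set $U$, and let $A$ be the set of level-$J$ nodes with features in $U$. In the final tree, $\mathbb E\|A\|\le4(J+1)\sqrt{m_0}$ and $\mathbb E\rho(A)\le2^{-J}$.*

Theorem 2 follows by applying Propositions 1 and 3 to an optimal closed set.

## 4. The Roles of Randomization and Transitivity

Theorem 2 uses acceptance probabilities during training, and it assumes transitivity. This section shows that neither can simply be removed.

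### 4.1. Training with Deterministic Classifiers

Acceptance probabilities serve only to control which of several acceptable reports an agent chooses. Without this control, learning can be much slower.

**Theorem 3** (Lower Bound for Deterministic Classifiers)**.** *Let $d\ge2$ and $\varepsilon\in(0,1/96]$. Suppose a possibly randomized blind learner posts only $\{0,1\}$-valued classifiers, and achieves expected loss at most $\mathrm{opt}+\varepsilon$ for every transitive structure of dimension at most $d$, every distribution, and every way of breaking ties. Then it uses $\Omega(d^2/\varepsilon^2)$ rounds.*

The construction, in Appendix B, relies on adversarial tie-breaking, which Theorem 2 tolerates.

### 4.2. Non-Transitive Reporting

Without transitivity, the optimal classifier may accept a feature that no agent truly has. Such a feature can be hidden among *voids*: added features that everyone can report and that can report only one another. Adding voids does not change the intrinsic VC dimension.

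**Proposition 4** (Necessity of Transitivity)**.** *Take any non-transitive structure on $k$ features and add $N$ voids. For every blind learner using $T$ rounds, there are a renaming of the features, a distribution and a tie-breaking rule for which $\mathrm{opt}=0$, but the learner's expected loss is at least $\frac12\left(1-(T+1)k/N\right)$.*

The proof is in Appendix B. A weaker benchmark remains attainable. Let $\mathrm{opt}^{\mathrm{IC}}$ be the least loss of an incentive-compatible classifier. The *independence number* of $\to$ is the largest size of a set in which no feature can directly report another.

**Theorem 4** (Blind Learning without Transitivity)**.** *For $w\ge1$ and $\alpha,\varepsilon\in(0,1]$, there is a blind learner using $O(w/(\alpha^2\varepsilon))$ rounds whose expected loss is at most $(1+\alpha)\,\mathrm{opt}^{\mathrm{IC}}+\varepsilon$, for every distribution and every reporting structure of independence number at most $w$.*

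The learner and its analysis are in Appendix C. For transitive structures, the independence number is the intrinsic VC dimension and $\mathrm{opt}^{\mathrm{IC}}=\mathrm{opt}$. So when $\mathrm{opt}=0$, blind learning takes $O(d/\varepsilon)$ rounds, with no logarithmic overhead. Whether the logarithmic factors in Theorem 2 can be removed remains open.

## Broader Impact

Possible benefits:

- An institution can find a rule that is robust to manipulation without a model of how people manipulate.

Possible harms:

- Training treats similar applicants differently, and our guarantees cover only the final classifier.
- Posted lists consist of earlier applicants' features, which raises privacy concerns.
- The final classifier asks applicants to imitate a listed feature, which disadvantages those who do not know how.

## References

Ahmadi, S., Blum, A., and Yang, K. Fundamental bounds on online strategic classification. In *EC*, 2023.

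Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.

Chazelle, B. and Welzl, E. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry*, 4, 1989.

Cohen, L., Mansour, Y., Moran, S., and Shao, H. Learnability gaps of strategic classification. In *COLT*, 2024.

Dilworth, R. P. A decomposition theorem for partially ordered sets. *Annals of Mathematics*, 51, 1950.

Dong, J., Roth, A., Schutzman, Z., Waggoner, B., and Wu, Z. S. Strategic classification from revealed preferences. In *EC*, 2018.

Gaillard, P. and Gerchinovitz, S. A chaining algorithm for online nonparametric regression. In *COLT*, 2015.

Glazer, J. and Rubinstein, A. A study in the pragmatics of persuasion: A game theoretical approach. *Theoretical Economics*, 1, 2006.

Green, J. R. and Laffont, J.-J. Partially verifiable information and mechanism design. *Review of Economic Studies*, 53, 1986.

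Hardt, M., Megiddo, N., Papadimitriou, C., and Wootters, M. Strategic classification. In *ITCS*, 2016.

Hart, S., Kremer, I., and Perry, M. Evidence games: Truth and commitment. *American Economic Review*, 107, 2017.

Hutton, C., Melrod, A., and Shao, H. On randomized algorithms in online strategic classification. arXiv:2602.06257, 2026.

Jackson, M. O. and Sonnenschein, H. F. Overcoming incentive constraints by linking decisions. *Econometrica*, 75, 2007.

Karp, R. M., Vazirani, U. V., and Vazirani, V. V. An optimal algorithm for on-line bipartite matching. In *STOC*, 1990.

Lechner, T., Urner, R., and Ben-David, S. Strategic classification with unknown user manipulations. In *ICML*, 2023.

Littlestone, N. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

Shao, H., Blum, A., and Montasser, O. Strategic classification under unknown personalized manipulation. In *NeurIPS*, 2023.

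Sundaram, R., Vullikanti, A., Xu, H., and Yao, F. PAC-learning for strategic classification. In *ICML*, 2021.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Zhang, H. and Conitzer, V. Incentive-aware PAC learning. In *AAAI*, 2021.

## A. Omitted Proofs

*Proof of Proposition 1.* We first show that in either mode, for every $A\subseteq Z$,

$$\mathbb E\langle s_\tau-r_\tau,\ \mathbf 1_A-g_\tau\rangle\le\frac1T+6\|A\|\sqrt{\frac\Lambda T}.\tag{2}$$

Since $p_v\ge1/m$, we have $\eta_v\le1/2$. Also $u_{t,v}\in\{-1,0,1\}$, so all weights stay positive. The potential $\Phi=\sum_v(a_v+b_v)/\eta_v$ starts at no more than $1$. In round $t$ it changes by exactly

$$\sum_v(a_v-b_v)u_{t,v}=\langle u_t,h_t\rangle,$$

which is at most $1$ by the definition of $u_t$. Its final value therefore lies in $(0,T+1]$, and

$$\sum_t\langle u_t,h_t\rangle\ge-1.\tag{3}$$

Each term $a_v/\eta_v$ or $b_v/\eta_v$ starts at $1/(4m)$ and ends at no more than $T+1$. So for both signs, $\prod_t(1\pm\eta_vu_{t,v})\le4m(T+1)\le e^\Lambda$. Let $D_v=\sum_tu_{t,v}$. Using $\ln(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$, we get

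$$|D_v|\le\Lambda/\eta_v+\eta_v\sum_tu_{t,v}^2 .$$

Let $S_v$ count the rounds with $u_{t,v}=1$. Then $\sum_tu_{t,v}^2=2S_v-D_v\le2S_v+|D_v|$, and hence $|D_v|\le2\Lambda/\eta_v+4\eta_vS_v$. A round counts toward $S_v$ only if the random node lies in $Z_v$, so $\mathbb ES_v\le Tp_v$. It follows that

$$\mathbb E|D_v|\le6\sqrt{\Lambda Tp_v}.\tag{4}$$

Next, we claim that

$$\langle s_t-r_t,\mathbf 1_A-g_t\rangle\le\langle u_t,\mathbf 1_A-h_t\rangle .$$

Consider the node indicated by $s_t$. If $h_t\le1$ there, then $g_t\ge h_t$. Otherwise its term on the left is $\mathbf 1_A-1\le0$, and it is dropped on the right. Now consider the node indicated by $r_t$. If $h_t\ge0$ there, then $g_t\le h_t$. Otherwise its term on the left is $-\mathbf 1_A\le0$, and it is dropped on the right. This proves the claim.

Take a representation $\mathbf 1_A=\sum_v\gamma_v\mathbf 1_{Z_v}$ attaining $\|A\|$. Summing the claim over $t$ and using (3) bounds the total by $1+\sum_v|\gamma_v||D_v|$. Together with (4), this gives (2).

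We now relate scores to the population. Put

$$\widehat g_t(x)=\max\big(\{0\}\cup\{g_t(z):z\in Z,\ x\to x_z\}\big).$$

By transitivity, each set $\{x:\widehat g_t(x)>\theta\}$ is closed. By reflexivity, $\widehat g_t(x_z)\ge g_t(z)$. Applying the definition of $\Delta$ to these sets and integrating over $\theta\in[0,1]$ gives

$$\mathbb E_{\mathcal D}[\widehat g_t(x)]\ge\frac1m\sum_zg_t(z)-\Delta,\qquad \mathbb E_{\mathcal D}[y\,\widehat g_t(x)]\ge\frac1m\sum_zy_zg_t(z)-\Delta.\tag{5}$$

An agent selects a node of the highest grade available to it, so that node has score at least $\widehat g_t(x)-1/K$. An agent who selects nothing has $\widehat g_t(x)=0$.

(i) In balancing mode, the last observation and (5) give $\mathbb E\langle s_t-r_t,g_t\rangle\le\Delta+1/K$ for each $t$. By (2), $\mathbb E\langle s_\tau-r_\tau,\mathbf 1_A\rangle\le\rho(A)$. Here $\mathbb E\langle s_\tau,\mathbf 1_A\rangle=|A|/m$. The agent of round $t$ is independent of $\sigma_t$, so $\mathbb E\langle r_\tau,\mathbf 1_A\rangle$ is the probability in the statement.

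(ii) Given $g_\tau$, the output effectively accepts $x$ with probability $\widehat g_\tau(x)$ over $\theta$. Therefore

$$\begin{aligned}\mathbb E\,\widehat\ell_{\mathcal D}(f)&=\Pr[y=1]-\mathbb E[y\,\widehat g_\tau(x)]+\mathbb E[(1-y)\,\widehat g_\tau(x)]\\&\le\Pr[y=1]-\mathbb E\langle s_\tau-r_\tau,g_\tau\rangle+\Delta+1/K\\&\le\Pr[y=1]-\mathbb E\langle s_\tau-r_\tau,\mathbf 1_A\rangle+\rho(A).\end{aligned}$$

Now $\mathbb E\langle s_\tau,\mathbf 1_A\rangle=\frac1m\sum_{z\in A}y_z$. Since $U$ is closed, only agents in $U$ can select a node of $A$. Hence $\mathbb E\langle r_\tau,\mathbf 1_A\rangle\le\Pr[x\in U,\ y=0]$. □

*Proof of Proposition 2.* Fix a partition of $\mathcal X$ into at most $d$ chains. Split each chain into *pieces* according to the value of $\pi$.

We first count the pieces. Along a chain, the sets of reportable entries are nested. We can therefore number the entries of each grade so that every feature of the chain can report exactly an initial segment of them. This numbering does not depend on the random order. Entry number $i$ can be selected by a feature of the chain only if it precedes entries $1,\dots,i-1$ of its grade in $\sigma$, which has probability $1/i$. Allowing also for the value $m+1$, the total number $N$ of pieces satisfies

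$$\mathbb EN\le d\big(1+(K+1)(1+\ln m)\big).\tag{6}$$

Now fix $\sigma$. For a piece $Q$ and $x'\in Q$, let $Q_{x'}=\{x\in Q:x\to x'\}$. These sets are nested. Call $i\in\{1,\dots,n\}$ *crowded* for $Q$ if some $Q_{x'}$ of probability at most $i/(6n)$ contains the features of at least $i$ probes. By nestedness, only the largest $Q_{x'}$ of probability at most $i/(6n)$ needs to be checked. So $i$ is crowded with probability at most

$$\binom ni\Big(\frac i{6n}\Big)^i\le\Big(\frac e6\Big)^i\le2^{-i}.$$

Let $W_Q$ be the largest crowded integer, or $0$ if there is none, and let $W=\sum_QW_Q$. Then $\mathbb E[W_Q\mid\sigma]\le\sum_ii2^{-i}=2$, so $\mathbb EW\le2\,\mathbb EN$.

Condition on $\sigma$, the probes, and everything before a given phase. By transitivity, $x\to x_v$ implies $\pi(x)\le\pi(x_v)$. If an agent $x$ selects probe $v$, then $\pi(x_v)\ge\pi(x)>k_v$. So every "yes" is correct.

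Call a probe *pending* if it is still in the list and its correct answer is "yes". Let $Y$ be the current number of pending probes. Suppose a piece $Q$ contains $k\ge1$ of them. Since $Q$ is a chain, one of them, $v$, is such that $Q_{x_v}$ contains all $k$. If $k>W_Q$, then $Q_{x_v}$ has probability greater than $k/(6n)$. In either case its probability is at least $(k-W_Q)/(6n)$.

Every agent in $Q_{x_v}$ can report $x_v$ and has $\pi(x)=\pi(x_v)>k_v$. It therefore selects some probe, which must be pending. Summing over the pieces, a round decreases $Y$ by one with probability at least $(Y-W)/(6n)$. Thus the next value $Y'$ satisfies

$$\mathbb E[Y'-W\mid\text{past}]\le\Big(1-\frac1{6n}\Big)(Y-W).$$

Initially $Y-W\le n$. After $\lceil6n\ln n\rceil$ rounds, the expected number of pending probes is at most $W+1$. These are exactly the probes answered incorrectly in the phase.

A search whose answers are all correct returns the correct position. The expected number of wrong positions is thus at most $\lceil\log_2(m+1)\rceil(2\,\mathbb EN+1)$, and (6) completes the proof. □

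*Proof of Proposition 3.* We first fix the constants. Since $\ln(2m_J)=O(L+\ln c_2)$, a sufficiently large $c_2$ ensures that for all $j\le J$,

$$c_0\sqrt{d/m_j}\le\frac{2^{-j}}{10},\qquad\frac{c_1dK_j\ln^2(2m_j)}{4m_j}\le\frac{2^{-j}}{10}.\tag{7}$$

A sufficiently large $c_3$ then gives $\Lambda\ge\ln(4m_J(T_J+1))$. The tree through level $j$ has at most $1+\frac43m_j\le2m_j$ nodes, so every call to Train is valid.

Say that a node is *inside* if its feature is in $U$, and regard the root as outside. Let $C_i$ be the set of level-$i$ nodes that are on the other side from their parents. For $i\le j$, let $B_{i,j}$ be the set of level-$j$ descendants of $C_i$, and put $q_{i,j}=\mathbb E|B_{i,j}|/m_j$. We prove by induction on $j$ that

$$q_{i,j}\le4\cdot2^{-i}-2\cdot2^{-j}\qquad(0\le i\le j).\tag{8}$$

This is trivial for $j=0$. Assume it through level $j$, and compute $Z$, $p_v$, prices and $\rho$ for the tree through that level, with parameters $K_j,T_j,\Lambda$.

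**Prices.** Consider the following subsets of $Z$: the set $A^{\mathrm{in}}$ of inside nodes, $Z$ itself, and the sets $Z\setminus B_{i,j}$ for $i\le j$. Telescoping along paths from the root writes $\mathbf 1_{A^{\mathrm{in}}}$ as a sum of terms $\pm\mathbf 1_{Z_v}$, one for each $v\in C_0\cup\dots\cup C_j$. Also $Z=Z_{\mathrm{root}}$ and $\mathbf 1_{B_{i,j}}=\sum_{v\in C_i}\mathbf 1_{Z_v}$. So each of these sets has price at most

$$P=1+\sum_{i\le j}\sum_{v\in C_i}\sqrt{p_v}.$$

Two applications of Cauchy–Schwarz, followed by (8), give

$$\mathbb E\sum_{v\in C_i}\sqrt{p_v}\le\mathbb E\sqrt{|C_i|\,|B_{i,j}|/m_j}\le\sqrt{m_i\,q_{i,i}\,q_{i,j}}\le\sqrt{8m_0}.$$

Hence $\mathbb EP\le4(J+1)\sqrt{m_0}$. By (1), (7) and the choices of $K_j$ and $T_j$, each of the four terms of $\rho(A)$ has expectation at most $2^{-j}/10$. So for each of these sets $A$,

$$\mathbb E\rho(A)\le\tfrac4{10}\cdot2^{-j}.\tag{9}$$

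**The next level.** Suppose $j<J$. Call a node of level $j+1$ *good* if its feature selects an entry of $\sigma$ and that entry is its assigned parent. For $A\subseteq Z$, let $A^+$ be the set of good nodes with parent in $A$.

The new examples are independent of the earlier tree and of $\sigma$, so Proposition 1(i) applies to each of them. Given $g_\tau$, the ties in $\sigma=\sigma_\tau$ are in uniformly random order, so Proposition 2 also applies. By (7) and (9), each of the sets $A$ above satisfies

$$\frac{\mathbb E|A^+|}{m_{j+1}}\ge\frac{\mathbb E|A|}{m_j}-2^{-j-1}.\tag{10}$$

For $i\le j$, take $A=Z\setminus B_{i,j}$. Then $A^+$ is disjoint from $B_{i,j+1}$, so $q_{i,j+1}\le q_{i,j}+2^{-j-1}$. This gives (8) for the pair $(i,j+1)$.

It remains to bound $q_{j+1,j+1}$. A good node can report its parent's feature, and $U$ is closed. So a good node with an inside parent is inside. Consequently, each node of $C_{j+1}$ is either not good, or is an inside node that does not belong to $(A^{\mathrm{in}})^+$.

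By (10) with $A=Z$, nodes of the first kind make up an expected fraction at most $2^{-j-1}$ of the level. The expected fraction of inside nodes is $\Pr[x\in U]$ at every level, and $(A^{\mathrm{in}})^+$ consists of inside nodes. So by (10) with $A=A^{\mathrm{in}}$, the same bound holds for the second kind. Thus $q_{j+1,j+1}\le2^{-j}$, which is (8) for this pair.

This completes the induction. The bound on $\mathbb EP$ and (9), taken at $j=J$, prove the proposition. □

*Proof of Theorem 2.* Let $U$ be a closed set attaining $\mathrm{opt}$. Apply Proposition 1(ii) to the final tree, and take expectations over the tree. The examples of level $J$ are iid, so $\mathbb E\big[\frac1{m_J}\sum_{z\in A}y_z\big]=\Pr[x\in U,\ y=1]$. By Proposition 3,

$$\mathbb E\,\widehat\ell_{\mathcal D}(f)\le\Pr[x\notin U,\ y=1]+\Pr[x\in U,\ y=0]+2^{-J}\le\mathrm{opt}+\varepsilon .$$

The level sizes grow geometrically. So collecting examples takes $O(m_J)$ rounds in total, Locate takes $O(m_JL^2)$, and Train takes $O(m_JL^3)$. Since $m_J=O(dL^2/\varepsilon^2)$, the total is $O(dL^5/\varepsilon^2)$. Each round takes time polynomial in the size of the tree.

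For the last claim, make $\lceil\log_2(2/\delta)\rceil$ independent runs with accuracy $\varepsilon/4$. Excess loss is nonnegative, so by Markov's inequality, some output has excess loss at most $\varepsilon/2$ except with probability $\delta/2$. Post each output for $O(\log(1/\delta)/\varepsilon^2)$ rounds. The loss in each such round is observable. By Hoeffding's inequality, all the losses are estimated to within $\varepsilon/4$ except with probability $\delta/2$. Return the output with the smallest estimate. □

## B. Examples for the Lower Bounds

*Proof of Theorem 3.* We use the coordinate-by-coordinate testing argument familiar from linear bandits. Shao et al. (2023) use a related reduction for a learner that sees no reports.

Let $k=\lfloor d/2\rfloor$ and $\beta=8\varepsilon/k$, so that $k\beta\le1/12$. The features are $\bot,\top_0,\top_1$, and $p_i,n_i$ for $i\le k$. Everyone can report $\bot$, and $\top_0,\top_1$ can report everything. For a hidden $\omega\in\{0,1\}^k$, we have $n_i\to p_i$ iff $\omega_i=1$. This structure is transitive and has dimension at most $2k$.

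The distribution does not depend on $\omega$. It gives mass $\beta$ to each $(p_i,1)$, mass $2\beta$ to each $(n_i,0)$, and mass $1/4$ to each of $(\top_0,0)$ and $(\top_1,1)$. The remaining mass, which is at least $1/4$, goes to $(\bot,0)$.

Every classifier loses exactly $1/4$ on $\top_0,\top_1$, and at least $\beta\omega_i$ on the pair $p_i,n_i$. Accepting $\{p_i:\omega_i=0\}$ incurs no further loss, so it is optimal. Read an output $f$ as guessing $\omega_i=0$ iff $\max(f(p_i),f(\bot))=1$. Each wrong guess adds at least $\beta$ to the loss.

Next we specify the tie-breaking. Under a constant classifier, agents are truthful. Otherwise let $S$ be the accepted set. If $\bot\in S$, everyone reports $\bot$. If $\bot\notin S$, fix $s\in S$ as a function of $S$, let $I=\{i:p_i\in S,\ n_i\notin S\}$, and proceed as follows.

- Agents who cannot be accepted report $\bot$.
- An agent at $p_i$ or $n_i$ whose feature is in $S$ is truthful.
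- For $i\in I$ with $\omega_i=1$, an agent at $n_i$ reports $p_i$.
- An agent at $\top_1$ reports $s$.
- An agent at $\top_0$ reports $p_i$ with probability $8\beta$ for each $i\in I$ with $\omega_i=0$. With the remaining probability, which is at least $1/3$, it reports $s$.

Flipping $\omega_i$ either leaves the law of the observation unchanged, or moves mass $2\beta$ between $(s,0)$ and $(\bot,0)$. Both outcomes have probability at least $1/12$. The KL divergence for one round is at most the $\chi^2$ divergence, which is at most $2\cdot12\cdot(2\beta)^2=96\beta^2$.

Suppose the number of rounds is at most $1/(192\beta^2)$. By the chain rule and Pinsker's inequality, flipping $\omega_i$ changes the law of the output by at most $1/2$ in total variation. For uniform $\omega$, each guess is then wrong with probability at least $1/4$. The expected excess loss is at least $k\beta/4=2\varepsilon$, a contradiction. Finally, $1/(192\beta^2)=\Omega(d^2/\varepsilon^2)$. □

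*Proof of Proposition 4.* Choose $x_1\to x_2\to x_3$ with $x_1\not\to x_3$. As in the example that Zhang & Conitzer use against vanilla ERM, let $\mathcal D$ be uniform on $(x_1,0)$ and $(x_2,1)$. Accepting only $x_3$ has loss $0$.

Permute the names of all features other than $x_1,x_2$ uniformly at random. For a classifier $f$, let $\mathrm{top}(f)$ be its first maximizer among these other names, in a fixed order. If $\mathrm{top}(f)$ names a void, both agents have a best response in $\{x_1,x_2,\mathrm{top}(f)\}$. Let them choose one by a fixed rule that is truthful for constant $f$ and does not depend on the permutation.

Consider a simulated run in which agents always respond by this rule. It is independent of the permutation. So with probability at least $1-(T+1)k/N$, the name $\mathrm{top}(f)$ is a void for all $T$ posted classifiers and for the output. On this event, the real run coincides with the simulated one. Moreover, $x_1$ can then report a global maximizer of the output, so $\widehat f(x_1)\ge\widehat f(x_2)$ and the loss is at least $1/2$. Some fixed permutation is at least as bad as the average. □

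## C. Algorithm for Non-Transitive Reporting

Set $k=\lceil w/\varepsilon\rceil$, $r=\lceil5/\alpha\rceil$, $H=rk$, $T=r^2k$ and $N=T+H+k$.

**Algorithm 4.**

1. Collect $N$ unmodified examples, indexed $1,\dots,N$. List those with label $1$ in order of index.
2. Post the current list for $T$ rounds. Whenever an agent with label $0$ selects an entry, delete that entry.
3. Let $f_{s,t}$ accept the features of the entries with index at most $s$ that survive the first $t$ of these rounds. Output $f_{t+j,t}$ for independent uniform $t\in\{0,\dots,T-1\}$ and $j\in\{k,\dots,k+H-1\}$.

*Proof of Theorem 4.* The algorithm uses $N+T=O(w/(\alpha^2\varepsilon))$ rounds. Let $M(s,t)$ be the expected number of entries with index at most $s$ that are deleted in the first $t$ rounds of step 2. Let $\mathrm{FP}(s,t)$ and $\mathrm{FN}(s,t)$ be the expected false-positive and false-negative probabilities of $f_{s,t}$ under strategic reporting.

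Agent $t+1$ deletes an entry with index at most $s$ exactly when it is a false positive for $f_{s,t}$. Hence

$$\mathrm{FP}(s,t)=M(s,t+1)-M(s,t).\tag{11}$$

For false negatives, fix $s\le N-k$. Consider the agents with label $0$ among the first $t$ who did not delete an entry with index at most $s$. Let $V$ be the set of features that at least one of them can report. Deletions within a prefix of the list do not depend on later entries, so $V$ is independent of the examples with index greater than $s$.

Example $s+1$ is deleted by round $t$ iff it has label $1$ and its feature lies in $V$. So for a fresh agent $(x,y)$,

$$\Pr[y=1,\ x\in V]=M(s+1,t)-M(s,t)\le M(s+1,t+1)-M(s,t+1).$$

Every entry with index greater than $s$ and feature outside $V$ survives the first $t$ rounds. Consider examples $s+1,\dots,s+k$ together with the fresh agent, and keep those with label $1$ and feature outside $V$. At most $w$ of the kept points can report the feature of no other kept point, because such points have distinct features and form an independent set. If the fresh agent is kept and is rejected by $f_{s+k,t}$, it is one of these points. Given $V$, the $k+1$ points are exchangeable, so

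$$\mathrm{FN}(s+k,t)\le M(s+1,t+1)-M(s,t+1)+\frac w{k+1}.\tag{12}$$

Sum (11) with $s=t+j$ and (12) with $s=t+j-k$ over all $TH$ possible outputs. All increments of $M$ are nonnegative, so we may extend both sums to all offsets $s-t\in\{0,\dots,H+k-1\}$. For each offset the increments telescope in $t$ to at most $M(N,T)$. Therefore

$$\mathbb E\,\widehat\ell_{\mathcal D}(f)\le\frac{(H+k)\,M(N,T)}{TH}+\varepsilon .$$

Let $U$ be a closed set attaining $\mathrm{opt}^{\mathrm{IC}}$. Each deletion pairs a negative agent with a positive example whose feature it can report, and $U$ misclassifies at least one of the two. The pairs are disjoint, so

$$M(N,T)\le N\Pr[x\notin U,\ y=1]+T\Pr[x\in U,\ y=0]\le N\,\mathrm{opt}^{\mathrm{IC}}.$$

Finally,

$$\frac{(H+k)N}{TH}=\Big(1+\frac1r\Big)\Big(1+\frac1r+\frac1{r^2}\Big)\le1+\frac5r\le1+\alpha.\qquad\square$$
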